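# Stationary Values of the Wolfe Dual: Sharp Smoothness Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian's proof of his converse duality theorem argues that, under strict convexity, every Kuhn–Tucker point of Wolfe's dual is optimal. This can fail where a Hessian is singular. We determine how much smoothness keeps the failure small. For a twice continuously differentiable convex program in $n$ variables, the dual values at Kuhn–Tucker points form a null set if the data are $C^{n,1}$. Whatever $n$ is, $C^2$ suffices with one constraint and $C^{3,1}$ with two. Conversely, these values fill an interval for certain strictly convex $C^r$ programs with linear constraints: for any $r<n+1$ with $n\ge2$ constraints, for any $r<4$ with two constraints, and for any finite $r$ with three. In the last two cases the number of variables depends on $r$.

**Introduction.** Let $\varphi$ be convex and $g_1,\dots,g_m$ concave on $\mathbb R^n$, all of class $C^2$. The problem

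$$\text{minimize }\varphi(x)\quad\text{subject to }g(x)\ge0\tag{1}$$

has the Wolfe dual [14]

$$\text{maximize }\psi(x,u)\equiv\varphi(x)-u'g(x)\quad\text{subject to }\nabla\psi(x,u)=0,\ u\ge0.\tag{2}$$

Mangasarian [9] passes from (2) back to (1) using only the Kuhn–Tucker conditions of (2). These conditions, his (8)–(12), are

$$\nabla\psi=0,\quad(\nabla^2\psi)v=0,\quad g+(Dg)v\ge0,\quad u'\big(g+(Dg)v\big)=0,\quad u\ge0.\tag{3}$$

We call a solution $(x,u,v)$ of (3) a *stationary triple* and $\psi(x,u)$ a *stationary value*. As in [9], constraint $i$ is *active* if $u_i>0$.

If $\nabla^2\psi$ is nonsingular, then $v=0$ and $x$ solves (1). In [9] nonsingularity is inferred from strict convexity, which does not imply it. For $\varphi=(x-1)^4+x$ and $g=x$, the triple $(1,1,-1)$ is stationary and not optimal. The later version in [10], credited there to Hanson and Huard, assumes nonsingularity.

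For true maxima of (2), strict convexity is still enough (compare Stoer [12]). Indeed, for $\bar u\ge0$ near $u$ the function $\psi(\cdot,\bar u)$ has a minimizer $\bar x$ near $x$, and $\psi(\bar x,\bar u)\ge\psi(x,u)-(\bar u-u)'g(\bar x)$. At a maximum this forces $g(x)\ge0$ and $u'g(x)=0$.

It remains to ask how many false values (3) can admit. Convergence proofs for first-order methods often assume that the stationary values contain no interval [3]. Bates's form [2] of the Morse–Sard theorem, applied directly to the Lagrangian of (2), gives this for $C^{2n+m,1}$ data. Theorems of Sard type are also known for semialgebraic problems [4], for certain Lipschitz functions [1], and for differences of convex functions in the plane [11]. A geometric relative is the theorem on directions of segments in convex surfaces [5]. We know of no earlier smoothness bound for (3) that is independent of $n$, and of no earlier convex example with an interval of stationary values.

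Our main results are the theorem for two constraints and the examples with two and three. The example with $n$ constraints is a convex form of Whitney's [13]. All the examples use the familiar device of adding Cantor sets of critical values [6], [7]. Kiselman [8] showed that minimizing out variables can destroy the smoothness of a convex function. Lemma 2 below exploits a loss of this kind along a whole Cantor set.

A prime on a vector or matrix denotes transposition. The class $C^{k,1}$ has locally Lipschitz derivatives of order $k$, and $C^r$ is the local Hölder class when $r$ is not an integer. We write $dF$ and $d^2F$ for the first and second derivatives of $F$ along an arbitrary increment of its variables, and put

$$[F]=|d^2F|+(dF)^2.$$

Fix a smooth nonincreasing function $\zeta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and let $\chi_b(t)=\zeta(t-b)$. We often use the fact that a nonnegative function $\beta$ on $\mathbb R$ with bounded second derivative satisfies $\beta'^2\le C\beta$.

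**Bates's Theorem** ([2]). *Let $n\ge2$. The critical values of a real $C^{n-1,1}$ function on a $C^{n-1,1}$ manifold of dimension at most $n$ have Lebesgue measure zero.*

**The Null Set Theorem.** *Let $\varphi$ be convex and $g$ concave, both of class $C^2$.*

(a) *The values of stationary triples with at most one active constraint form a null set.*

(b) *If the data are $C^{3,1}$, so do the values of those with at most two active constraints.*

(c) *If the data are $C^{n,1}$, so do all stationary values.*

*Proof:* Let $(x,u,v)$ be stationary. Since $\nabla^2\psi$ is a sum of positive semidefinite matrices, (3) gives

$$(\nabla^2\varphi)v=0,\qquad(\nabla^2g_i)v=0,\qquad g_i+v'\nabla g_i=0\quad(i\text{ active}).\tag{4}$$

The value is therefore $\varphi+v'\nabla\varphi$. By Carathéodory's theorem we may replace $u$ by a nonnegative multiplier supported on active constraints with independent gradients. This preserves (3) and the value. There are finitely many possible active sets, so we fix one and delete the other constraints. Thus $Dg(x)$ has independent rows.

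(c) The case $n=1$ is contained in (a), so let $n\ge2$. On the open set where $Dg$ has independent rows, define the $C^{n-1,1}$ functions

$$\tilde u=(Dg\,Dg')^{-1}Dg\,\nabla\varphi,\qquad W=\varphi-\tilde u'g,\qquad V=\nabla\varphi-Dg'\,\tilde u.$$

At a stationary triple, $\tilde u=u$, $V=0$ and $W=\psi$. By (4), $dW=-g'd\tilde u=-v'dV$ there. Choose a maximal set of components of $V$ with independent gradients at $x$. Then $x$ is a critical point of $W$ on the manifold where these components vanish and have independent gradients. Only finitely many such manifolds occur, and Bates's theorem applies to each.

(b) Associate with a triple $A$ its value $c_A$, the vector $z_A=g(x_A)$, and the affine function $\ell_A(z)=c_A+u_A'z$. Since $x_A$ minimizes $\psi(\cdot,u_A)$,

$$\ell_A(g(x))\le\varphi(x)\quad\text{for all }x,\text{ with equality at }x_A.\tag{5}$$

Hence all triples with $z_A=0$ have the same value. This also covers the case of no active constraint. One active constraint is treated in (a), so suppose there are two.

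Divide the triples with $z_A\ne0$ into countably many classes. In each class, $x,u,v$ and a right inverse of $Dg$ are bounded, and one component of $z$, say $z_2$, has fixed sign and is bounded away from zero. We work within one class.

For $f=\varphi$ or $f=-g_i$, the remainder $e(\Delta)=f(x_A+\Delta)-f(x_A)-\Delta'\nabla f(x_A)$ is convex and nonnegative. The second derivative of $t\mapsto e(tv_A)$ is nonnegative, is $C^{1,1}$, and vanishes at $0$. It is therefore $O(t^2)$, and

$$0\le e(tv_A+\Delta)\le\tfrac12e(2tv_A)+\tfrac12e(2\Delta)\le C(t^4+|\Delta|^2).$$

Apply (5) for another triple $B$ at the point $x_A+tv_A+\Delta$, with $(Dg)\Delta=h$. For small $t$ and $h$ we obtain

$$(\ell_B-\ell_A)\big((1-t)z_A+h\big)\le C(t^4+|h|^2).\tag{6}$$

Use the coordinates $y=z_1/|z_2|$ and $s=1/|z_2|$. Then $L_A=\ell_A/|z_2|$ is affine in $(y,s)$, with slope $c_A$ in $s$. Inequality (6) becomes

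$$(L_B-L_A)(y,s)\le C\big((y-y_A)^2+(s-s_A)^4\big)$$

near $(y_A,s_A)$, and the same holds with $A$ and $B$ interchanged.

Tile the plane by boxes of width $\sigma^2$ and height $\sigma=2^{-j}$, with $j$ large. If $A$ and $B$ lie in the same or adjacent boxes, then $|L_B-L_A|\le C\sigma^4$ on a vertical segment of length $\sigma$. Hence

$$|c_A-c_B|\le C\sigma^3,\tag{7}$$

and $\sigma^3$ is the area of a box.

Let $Z_j$ be the total area of the occupied boxes of generation $j$. This sequence decreases, so it converges. Fix $p$, and call a box *full* if all its $8^p$ subboxes of generation $j+p$ are occupied. Any two subboxes of a full box are joined by at most $4^p+2^p$ steps between adjacent subboxes. By (7), the values in a full box have diameter at most $C2^{-p}\sigma^3$. The occupied boxes that are not full have total area at most $8^p(Z_j-Z_{j+p})$. The set of values thus has outer measure at most

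$$C2^{-p}Z_j+C8^p(Z_j-Z_{j+p}).$$

Let $j\to\infty$ and then $p\to\infty$.

(a) Argue in the same way without $h$ and $y$. By (4) and uniform continuity of the Hessians on compact sets, the right side of (6) is now $o(t^2)$, uniformly in the class. So $|s_A-s_B|\le\sigma$ implies $|c_A-c_B|=o(\sigma)$. The values are covered by $O(1/\sigma)$ intervals of length $o(\sigma)$. ∎

**The Interval Theorem.** *Let $r>2$ be finite. In each of the following cases there is a strictly convex, coercive $\varphi\in C^r(\mathbb R^n)$ such that the stationary values of the program*

$$\text{minimize }\varphi(x)\quad\text{subject to }x_1\ge0,\dots,x_m\ge0$$

*contain an interval of positive length:*

(a) *$m=n\ge2$ and $r<n+1$;*

(b) *$m=2$ and $r<4$, with a suitable $n$ depending on $r$;*

(c) *$m=3$ and $r$ arbitrary, with a suitable $n$ depending on $r$.*

The proof rests on two lemmas. Let $Q$ run over the finite words in the letters $0,\dots,M-1$, and let $|Q|$ be the length of $Q$. A *nest* on a bounded open convex set $\Omega$ is a family of smooth functions $R_Q$, with $R_\emptyset=0$, such that for each $Q$ the $M$ sets $\{R_{Qj}\le4\}$ are disjoint and lie in $\{R_Q<1\}$. The *shells* $\Sigma_Q=\{1\le R_Q\le4\}$ are then pairwise disjoint. A point *belongs* to an infinite word $\mathbf j=j_0j_1\cdots$ if $R_Q<1$ there for every prefix $Q$ of $\mathbf j$. All such points form the *core*.

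**Lemma 1.** *Let $J\ge2$ be an integer, $0<\sigma<1/J$, $\lambda\equiv\sigma/(JM)<\sigma^r$, and $c_0>0$. Suppose that the derivatives of $R_Q$ of each order $l$, $1\le l\le r+1$, are $O(\sigma^{-l|Q|})$ on $\Sigma_Q$. Suppose also that a point $X_{\mathbf j}$ belonging to each infinite word is given. Then there are $h\in C^r(\Omega\times(0,1))$ and a compact set $\mathcal C\subset(0,1)$ with the following properties.*

(i) *$H(X)+h(X,s)$ is strictly convex whenever $H$ is convex, $C^2$, strictly convex on segments in the core, and satisfies $d^2H\ge c_0\lambda^{|Q|}[R_Q]$ on every $\Sigma_Q$.*

(ii) *At the points $(X_{\mathbf j},s)$ with $s\in\mathcal C$, we have $\nabla_Xh=0$ and $h_{ss}=0$. The values of $h_s$ at these points contain an interval.*

*Proof:* Place $J$ closed intervals of length $\sigma$ in $[0,1]$, leaving $J+1$ equal gaps. Repeat inside each interval. The intervals of level $i$ have length $\sigma^i$, and they shrink to a Cantor set $\mathcal C$. Its points have digits $b_0,b_1,\ldots\in\{0,\dots,J-1\}$. For a function $p$ supported in $[0,1]$, let $p_i(s)$ be the sum of its copies $p((s-s_I)/\sigma^i)$ on the intervals $[s_I,s_I+\sigma^i]$ of level $i$.

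Let $\pi$ consist of $J+1$ identical smooth bumps, positive exactly on the open gaps. Define $c$ by $c''=\sum_i(\lambda/\sigma^2)^i\pi_i$. Then $c''$ vanishes on $\mathcal C$ and is positive on a dense subset of $(0,1)$. Put $\theta=\lambda/\sigma=1/(JM)$. Adding the increments of $c'$ over gaps and intervals gives

$$c'(s)=\text{const}+K\sum_i\theta^ib_i\qquad(s\in\mathcal C)$$

for some $K>0$.

Choose a smooth $\vartheta$, $0\le\vartheta\le1$, with compact support in $(0,1)$ and equal to $1$ near the $J$ intervals. Put $p=s\vartheta$, $\tilde p=s^2\vartheta$, and

$$\beta_Q=\chi_3(R_Q)-\sum_j\chi_1(R_{Qj})\ge0,\qquad h_Q=p_{|Q|}(s)\sum_jj\,\chi_2(R_{Qj})+\big(\tilde p_{|Q|}(s)+|X|^2\big)\beta_Q.$$

Let $h=c+\gamma\sum_Q\lambda^{|Q|}h_Q$, with $\gamma>0$ small. Terms of equal level have disjoint supports. The terms of level $i$ in this sum have $C^r$ norm $O((\lambda/\sigma^r)^i)$, and those of $c''$ obey the same bound in $C^{r-2}$. So $h\in C^r$.

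Let $m_Q$ equal $[R_Q]$ on $\Sigma_Q$, equal $[R_{Qj}]$ on each $\Sigma_{Qj}$, and vanish elsewhere. The functions $\beta_Q$ and $\chi_2(R_{Qj})$ have first differentials $O(\sqrt{\beta_Qm_Q})$ and second differentials $O(m_Q)$. Let $i=|Q|$. Where $\vartheta_i$ is locally $1$, the function $p_i$ is affine and $\tilde p_i''=2\sigma^{-2i}$. Completing squares there gives

$$d^2h_Q\ge\beta_Q|dX|^2-Cm_Q.$$

The same holds where $\vartheta_i$ is locally $0$. At the remaining values of $s$ there is a further error $C\sigma^{-2i}ds^2$. These values lie in gaps of level $i$, at places where $\lambda^i\sigma^{-2i}\le Cc''(s)$.

At any point, at most two of the $m_Q$ are nonzero and at most one further error occurs. Hence, for $\gamma$ small independently of $H$,

$$d^2(H+h)\ge\tfrac12d^2H+\tfrac12c''ds^2+\gamma\sum_Q\lambda^{|Q|}\beta_Q|dX|^2.$$

Off the core some $\beta_Q$ equals $1$. So $H+h$ is affine on no segment, which proves (i).

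Near $X_{\mathbf j}$, each $\beta_Q$ vanishes and each $\chi_2(R_Q)$ is constant. Thus $\nabla_Xh=0$ and $h_{ss}=0$ at the stated points, and

$$h_s=\text{const}+K\sum_i\theta^ib_i+\gamma\sum_i\theta^ij_i.$$

Take $\gamma=K\theta^N/M$ with $N$ large, and fix $b_0,\dots,b_{N-1}$. The variable part is then $(K/M)\sum_{i\ge N}\theta^i(Mb_i+j_{i-N})$. The numbers $Mb_i+j_{i-N}$ are arbitrary digits in base $JM$, so these sums fill an interval. ∎

**Lemma 2.** *Let $k\in\{1,2\}$, let $p\ge2$ be an integer, and put $C_p=40\cdot2^p$. For every sufficiently large $M$ there are a nest on some $\Omega$ and a function*

$$H(a,X)=|a|^2H_2(X)+a'H_1(X)+H_0(X)\qquad(a\in\mathbb R^k,\ X\in\Omega),$$

*with bounded $C^p$ coefficients, having the following properties.*

(i) *The derivatives of $R_Q$ of orders $1,\dots,p$ are $O(C_p^{|Q|})$ on $\{R_Q\le4\}$.*

(ii) *For every $a$, the function $H(a,\cdot)$ is convex, is strictly convex on segments in the core, and satisfies $d^2H\ge\Lambda^{|Q|}[R_Q]$ on $\Sigma_Q$, where $\Lambda=M^{-2/k}(\log M)^{-60}$.*

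(iii) *For every infinite word $\mathbf j$ there are $a_{\mathbf j}$ and a point $X_{\mathbf j}$ belonging to $\mathbf j$ with $\nabla_XH(a_{\mathbf j},X_{\mathbf j})=0$. These pairs lie in a compact subset of $\mathbb R^k\times\Omega$.*

We first deduce the theorem.

*Proof of the Interval Theorem:* We construct a strictly convex $C^r$ function $P(y,X,s)$ on an open convex set, with $y\in\mathbb R^{m-1}$ and $0<s<1$. It will have a relatively compact set of *special points* on which

$$\nabla_XP=0,\qquad P_{ss}=0,\qquad\text{and the values of }P_s\text{ contain an interval.}\tag{8}$$

In case (a) there is no variable $X$, and we apply Lemma 1 in the variable $y$. Take $J=2$ and $M=2^{n-1}$. Since $r-1<n$, we can choose $\sigma<\frac12$ with $\lambda=\sigma2^{-n}<\sigma^r$. Products of the Cantor intervals form nested cubes in $\mathbb R^{n-1}$, indexed by words. Fix a smooth function equal to $0$ on the $M$ cubes of level one and to $5$ outside the unit cube. For $Q\ne\emptyset$ let $R_Q$ be its rescaled copy on the cube $Q$. This is a nest, and $\sigma^{2|Q|}[R_Q]\le C|dy|^2$. As $\lambda<\sigma^2$, we may take $P=|y|^2+h(y,s)$.

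In cases (b) and (c), use Lemma 2 with $k=m-1$ and $p\ge r+1$. Choose $\alpha>0$ such that

$$1+2\alpha>2/k,\qquad1+2\alpha>r\alpha.\tag{9}$$

For $k=1$ this is possible exactly when $r<4$. For $k=2$ it is always possible. Put $J=\lceil M^\alpha\rceil$ and $\sigma=1/(2J)$. For large $M$ we have $\lambda\le\Lambda$, $\lambda<\sigma^r$ and $C_p\le1/\sigma$. Lemma 1 then gives one function $h$ that serves for all $a$. With $K>\sup H_2$, let

$$P(y,X,s)=\max_a\big\{a'y-K|a|^2+H(a,X)+h(X,s)\big\}=\frac{|y+H_1|^2}{4(K-H_2)}+H_0+h.$$

This function is convex and $C^r$. If it were affine on a segment, then so would be the expression in braces for the $a$ that is maximizing at the midpoint. This forces $(X,s)$ to be constant on the segment, and then $y$ as well. So $P$ is strictly convex. At $X=X_{\mathbf j}$ and $y=2(K-H_2)a_{\mathbf j}-H_1$ the maximizer is $a_{\mathbf j}$. These points, with $s\in\mathcal C$, satisfy (8).

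In all three cases, write $x=(z,t,w)$ with $z\in\mathbb R^{m-1}$ and $\frac12<t<1$, and form the perspective function

$$\varphi_0(x)=t\,P(z/t,\ w/t,\ 1/t-1).$$

It is strictly convex on an open convex set. Differentiation along rays gives

$$\varphi_0-x'\nabla\varphi_0=P_s,\qquad x'(\nabla^2\varphi_0)x=P_{ss}/t.\tag{10}$$

At the special points, therefore, $\nabla_w\varphi_0=0$ and $(\nabla^2\varphi_0)x=0$.

To extend $\varphi_0$, choose a smooth strongly convex $N$ on $\mathbb R^n$ such that $N<1$ at the special points and $\{N\le3\}$ lies in the domain of $\varphi_0$. For instance, mollify a large multiple of the distance to their convex hull and add a small multiple of $|x|^2$. Put

$$\varphi=\chi_2(N)\varphi_0+K_1\int_{-\infty}^{N}(1-\chi_1)+K_2(x_1+\dots+x_m).$$

For large $K_1$ this function is strictly convex, coercive and $C^r$ on $\mathbb R^n$. For large $K_2$ the numbers $u_i=\partial\varphi/\partial x_i$, $i\le m$, are positive at every special point. At such a point $(x,u,-x)$ satisfies (3), and its value is $\varphi-x'\nabla\varphi=P_s$. ∎

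*Proof of Lemma 2:* The starting point is a function $\sum_l|a-a_l|^2f(\mu_l)$ of barycentric coordinates $\mu_l$, which is minimized at the $j$th vertex when $a=a_j$. Since it is quadratic in $a$, placing the $a_l$ close together costs no smoothness. We must repeat this splitting indefinitely in finitely many variables, losing only powers of $\log M$ each time.

Below, $\lesssim$, $\gtrsim$ and $C$ involve absolute constants only, while $O(\cdot)$ may depend on $M$ and $p$. The symbol $d$ never acts on $a$.

*Step 1. Auxiliary functions.* Put

$$\kappa=\log M,\qquad\delta=M^{-2},\qquad\rho=M^{-1/k},\qquad L=\lceil2\log_2M\rceil+3.$$

Choose $a_0,\dots,a_{M-1}$ in the unit ball of $\mathbb R^k$ at mutual distances at least $\rho$.

Let $\xi$ consist of $L$ blocks of $M-1$ coordinates, fewer than $1/\delta$ in all. Let $\|\cdot\|$ be the $\ell^1$ norm. Distinguish one block, call its coordinates $\mu_1,\dots,\mu_{M-1}$, and put $\mu_0=1-\sum_{l\ge1}\mu_l$. The other blocks form $\xi^\perp$. The vertex $o_j$ is the point where $\mu_j=1$, the other $\mu_l$ vanish, and $\xi^\perp=0$. The estimates in Steps 1–3 are for $\|\xi\|\le20$.

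Fix a smooth concave $\omega_*$ on $[0,\infty)$, equal to $t$ on $[0,\frac14]$ and constant on $[\frac12,\infty)$. Define even functions by

$$\omega(t)=\omega_*(|t|)\big(1-\chi_1(|t|/\delta)\big)^2,$$

$$f_1''=\frac{1-\chi_1(2|t|/\delta)}{|t|},\qquad f''=\chi_2(4|t|)f_1'',\qquad f_0''=(t^2+\delta^2)^{-1/2},$$

where $f,f_0,f_1$ and their first derivatives vanish at $0$. Thus $\omega,f,f_1$ vanish for $|t|\le\delta/2$. For $t\ge\frac34$, $\omega$ is constant and $f$ is affine. On the range in use,

$$|\omega'|\lesssim1,\qquad|f'|,|f_0'|,|f_1'|\lesssim\kappa,\qquad f_1'^2\lesssim\kappa^2|t|f_1''.\tag{11}$$

The last bound holds because $|t|f_1''$ is nondecreasing in $|t|$ and at most $1$.

Write $\omega_l=\omega(\mu_l)$, $G=\sum\omega_l$, $e_l=f''(\mu_l)\,d\mu_l^2$ and $E=\sum e_l$. Since $f''=1/|t|$ wherever $\omega$ varies,

$$|d^2\omega_l|\lesssim e_l,\qquad(d\omega_l)^2\lesssim\omega_le_l.\tag{12}$$

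Also $\frac14\le G\le41$. For the lower bound, either some $|\mu_l|\ge\frac14$, or $G\ge\sum|\mu_l|-2M\delta$.

Let $F=\kappa^3+\sum f_0(t)$, where $t$ runs over $\mu_0$ and all coordinates of $\xi$. By (11) and the Cauchy–Schwarz inequality,

$$\kappa^3\le F\lesssim\kappa^3,\qquad|dF|\lesssim\kappa\|d\xi\|,\qquad E+\|d\xi\|^2\lesssim d^2F.\tag{13}$$

Let $\nu$ be a further real variable. If $\gamma(\nu)\ge0$ is convex and $\gamma'^2\le2\gamma\gamma''$, then for large $M$ (13) gives

$$d^2(\gamma F)\ge\tfrac12\big(\gamma''F\,d\nu^2+\gamma\,d^2F\big).\tag{14}$$

Fix a smooth even convex $b$ that vanishes on $[-1,1]$ and equals $|t|-2$ for $|t|\ge3$. Define

$$w=b\Big(\tfrac13\sum\sqrt{t^2+\delta^2}\Big)^2,\qquad T_j=w+\sum_{l\ne j}\omega_l,$$

where $t$ now runs over the coordinates of $\xi^\perp$. The function $w$ vanishes for $\|\xi^\perp\|<2$. It is the square of a bounded nonnegative convex function, and $[w]\lesssim d^2w\lesssim d^2F$.

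If $T_j\le\frac1{10}$, then $\|\xi^\perp\|\le9$ and $\sum_{l\ne j}|\mu_l|\le\frac18$. Hence, for any $\xi$,

$$T_j\le\tfrac1{10}\quad\text{implies}\quad\|\xi-o_j\|\le10\ \text{ and }\ \omega_j\ge\tfrac14.\tag{15}$$

In particular the sets $\{T_j\le\frac1{10}\}$ are disjoint.

*Step 2. One splitting.* Put $q_l=|a-a_l|^2$ and

$$S=\frac1G\sum_l\omega_lq_l,\qquad U_l=\sum_j\omega_j|a_l-a_j|^2,\qquad U=\sum_l\omega_lU_l,\qquad E_a=\sum_l(q_l+S)e_l.$$

Then $U_l\lesssim\min(1,q_l+S)$ and $U\lesssim\min(1,S)$. From $|q_l-q_j|\le|a_l-a_j|(\sqrt{q_l}+\sqrt{q_j})$ we get $(q_l-S)^2\lesssim U_l(q_l+S)$. Differentiation gives

$$G\,dS=\sum(q_l-S)\,d\omega_l,\qquad G\,d^2S=\sum(q_l-S)\,d^2\omega_l-2\,dS\,dG,$$

$$dU=2\sum U_l\,d\omega_l,\qquad d^2U=2\sum U_l\,d^2\omega_l+2\sum_{l,j}|a_l-a_j|^2d\omega_l\,d\omega_j.$$

By (12), $|d\omega_l\,d\omega_j|\lesssim\omega_je_l+\omega_le_j$ and $(dG)^2\lesssim E$. The Cauchy–Schwarz inequality now yields

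$$(dS)^2+(dU)^2\lesssim UE_a,\qquad|d^2U|\lesssim E_a,\qquad|d^2S|\lesssim\min\big(E_a,\sqrt{EE_a}\big).\tag{16}$$

Next let

$$B=\kappa^3\sum_lq_lf(\mu_l)+\sum_{l\ne j}q_l\,\omega_l\,f_1(\mu_j),$$

where the second sum is over ordered pairs. By (11) and (12),

$$2|d\omega_l\,df_1(\mu_j)|\le\tfrac12\omega_l\,d^2f_1(\mu_j)+C\kappa^2|\mu_j|e_l,\qquad|d^2\omega_l|\,f_1(\mu_j)\lesssim\kappa|\mu_j|e_l.$$

Since $f_1''\ge f''$, it follows that

$$d^2B\ge(\kappa^3-C\kappa^2)\sum_lq_le_l+\tfrac12\sum_j(GS-q_j\omega_j)e_j\gtrsim E_a.\tag{17}$$

Define

$$D(a,\xi,\nu)=\nu(S-|a|^2)+\nu^2\chi_3(|\nu|)\,U+\kappa\big\{B+b(\nu)^2F+(1+|a|^2)w\big\}.$$

Consider the second differential of the first two terms. For $|\nu|\le3$, (16) bounds it below by

$$2U\,d\nu^2-C|d\nu|\sqrt{UE_a}-CE_a\ge-CE_a.$$

For $|\nu|\ge3$, (16) bounds it below by $-C(E_a+\nu^2E+d\nu^2)$. By (13), (14) and (17), the term in braces, with its factor $\kappa$, absorbs these errors. So

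$$d^2D\ge E_a+\mathbf 1_{|\nu|\ge3}\,\nu^2d^2F+(1+|a|^2)\,d^2w\ge0.$$

Where $T_j\le\frac1{10}$, (15) gives $S\gtrsim q_j$. There $q_l+S\gtrsim q_j+\rho^2$ for every $l\ne j$. Since $[T_j]\lesssim[w]+\sum_{l\ne j}e_l\lesssim d^2F$, we conclude that

$$d^2D\gtrsim\big(q_j+\rho^2(1+\nu^2)\big)[T_j]\qquad\text{on }\{T_j\le\tfrac1{10}\}.\tag{18}$$

Finally, suppose that $|\mu_l|<\delta/2$ for all $l\ne j$ and that $\|\xi^\perp\|<2$. Then $T_j=0$ and

$$D=\nu(q_j-|a|^2)+q_j\big(\Gamma(\mu_j-1)+\kappa^4f(1)\big)+\kappa\,b(\nu)^2F,\qquad\Gamma\equiv\kappa^4f'(1)\lesssim\kappa^5.\tag{19}$$

*Step 3. Cutting off.* Put $A=1+|a|^2+\nu^2$ and $\Phi=\kappa^5AF$. From (11), (13) and $|S-|a|^2|\lesssim1+|a|$,

$$|D|\lesssim\kappa^5A,\qquad|dD|\lesssim\kappa^5\big(A\|d\xi\|+\sqrt A\,|d\nu|\big).$$

By (14), $d^2\Phi\gtrsim\kappa^5(A\,d^2F+F\,d\nu^2)$. Hence

$$|D|\lesssim\Phi\lesssim\kappa^8A,\qquad(dD)^2+(d\Phi)^2\lesssim\Phi\,d^2\Phi.$$

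Let $\beta=\chi_3-\chi_1$, so that $|\chi_2'|+|\beta'|\lesssim\sqrt\beta$. For a smooth function $R(\xi)$ put

$$D^R=\chi_2(R)D+\beta(R)\Phi.$$

This equals $D$ where $R\le1$ and vanishes where $R\ge4$. Moreover,

$$\begin{aligned}d^2D^R&\ge\chi_2(R)\,d^2D+\beta\,d^2\Phi-C|dR|\sqrt{\beta\,\Phi\,d^2\Phi}-C\Phi[R]\\&\ge\chi_2(R)\,d^2D-C\kappa^8A[R].\end{aligned}\tag{20}$$

*Step 4. Iteration.* Put $\varepsilon=\kappa^{-20}$ and $\eta=\varepsilon\rho$, so that $\Lambda=\varepsilon\eta^2$. Let $X=(\xi,\tau)$ and $\Omega=\{\|\xi\|<20,\ |\tau|<2\}$.

To a word $Q$ of length $i$ we attach centers $a_Q,\xi_Q$ and an affine function $\nu_Q(X)$. They determine the local variables

$$\hat a=(a-a_Q)/\eta^i,\qquad\hat\xi=2^i(\xi-\xi_Q),\qquad\hat\nu=\nu_Q/\varepsilon^i.$$

At this word the distinguished block is number $i$ modulo $L$, and all functions from Steps 1–3 are evaluated at the local variables. Start from $a_\emptyset=0$, $\xi_\emptyset=0$, $\nu_\emptyset=\tau$ and $R_\emptyset=0$, and set

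$$a_{Qj}=a_Q+\eta^ia_j,\qquad\xi_{Qj}=\xi_Q+2^{-i}o_j,$$

$$\nu_{Qj}=\nu_Q+\varepsilon^i\Gamma(\mu_j-1),\qquad R_{Qj}=40(R_Q+T_j).$$

By (15) the $R_Q$ form a nest, and $\|\hat\xi\|\le20$ on $\{R_Q\le4\}$. Property (i) follows from the recursion. Define

$$H^{(0)}=|a|^2\tau,\qquad H^{(i+1)}=H^{(i)}+\Lambda^i\sum_{|Q|=i}D^{R_Q}(\hat a,\hat\xi,\hat\nu).$$

Write $A_Q=1+|\hat a|^2+\hat\nu^2$. We claim that $H^{(i)}$ is convex in $X$ and that

$$d^2H^{(i)}\ge\kappa^9\Lambda^iA_Q[R_Q]\qquad\text{on }\{R_Q\le4\},\ |Q|=i.\tag{21}$$

This is trivial for $i=0$. If it holds for $i$, then (20) gives

$$d^2H^{(i+1)}\ge\Lambda^i\big(\tfrac12\kappa^9A_Q[R_Q]+\chi_2(R_Q)\,d^2D\big)\qquad\text{on }\{R_Q\le4\}.\tag{22}$$

Nothing changes outside these sets, so convexity persists.

On $\{R_{Qj}\le4\}$ put $Y=q_j+\rho^2(1+\hat\nu^2)$, so that $Y\lesssim A_Q$. By (18) and (22), $d^2H^{(i+1)}\gtrsim\Lambda^iY[R_{Qj}]$ there. On the other hand,

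$$\kappa^9\Lambda A_{Qj}=\kappa^9\varepsilon\Big(\eta^2+q_j+\rho^2\big(\hat\nu+\Gamma(\mu_j-1)\big)^2\Big)\lesssim\kappa^{19}\varepsilon Y=Y/\kappa.$$

For large $M$ this proves (21) at level $i+1$.

*Step 5. Convergence.* The $\nu_Q$ and their gradients are bounded on $\Omega$, uniformly in $Q$. As a polynomial in $\hat a$, the function $D^{R_Q}$ is a multiple of $|\hat a|^2$ plus an affine part. The coefficient of $|\hat a|^2$ does not depend on $\hat\nu$. The other coefficients and their derivatives grow at most quadratically in $\hat\nu$, which is $O(\varepsilon^{-i})$.

Expand a term of level $i$ in powers of $a-a_Q$. Its quadratic coefficient has $C^p$ norm $O((\varepsilon C_p^p)^i)$. Its other coefficients have $C^p$ norm $O((\eta\varepsilon^{-p-2}C_p^p)^i)$. Both ratios tend to $0$ as $M\to\infty$, and terms of equal level have disjoint supports. So the coefficients of $H^{(i)}$ converge in $C^p$. The limit $H$ has the required form and is convex in $X$.

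Near $\Sigma_Q$ we have $H=H^{(|Q|+1)}$. The inequality in (ii) therefore follows from (22).

*Step 6. Critical points.* Let $Q$ run over the prefixes of $\mathbf j$. Put $a_{\mathbf j}=\lim a_Q$ and $\xi_{\mathbf j}=\lim\xi_Q$. Choose $\tau_{\mathbf j}$ so that $\nu_Q\to0$ at $X_{\mathbf j}=(\xi_{\mathbf j},\tau_{\mathbf j})$.

Let $j$ be the letter following $Q$. At $X_{\mathbf j}$ we have $\|\hat\xi-o_j\|\le1$. The distinguished block is not used again for $L$ levels, so its part of $\hat\xi-o_j$ has norm at most $2^{1-L}<\delta/2$. Thus (19) applies near $\xi_{\mathbf j}$. In particular $R_Q(X_{\mathbf j})=0$ for every prefix, so $X_{\mathbf j}$ belongs to $\mathbf j$.

Summing the later increments of $\nu_Q$ gives $|\hat\nu|\le\Gamma\delta<1$ at $X_{\mathbf j}$. So the last term of (19) vanishes near this point. By induction on $i=|Q|$,

$$H^{(i)}=|a-a_Q|^2\nu_Q+(\text{a function of }a\text{ alone})\qquad\text{near }X_{\mathbf j}.$$

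Hence $\nabla_XH(a,X_{\mathbf j})=|a-a_{\mathbf j}|^2\lim\nabla\nu_Q$, which vanishes at $a=a_{\mathbf j}$. Since $|a_{\mathbf j}|\le2$, $\|\xi_{\mathbf j}\|\le2$ and $|\tau_{\mathbf j}|\le1$, this proves (iii).

A segment in the core is connected, so all its points belong to one word $\mathbf j$. It therefore lies on the line $\xi=\xi_{\mathbf j}$. By (19), $H$ on this line is an affine function of $\tau$ plus $\kappa\sum_i\Lambda^ib(\hat\nu)^2F$. For $\tau\ne\tau_{\mathbf j}$ we have $|\hat\nu|\to\infty$ with $i$, so the second derivative in $\tau$ is positive. This completes (ii). ∎

**Different Constraints.** For sign-constrained variables, [9] gives a second form of the dual and imposes a constraint qualification on it. When $x\ge0$ is the only constraint, the pair is:

| Primal | Dual |
|---|---|
| minimize $\varphi(x)$ | maximize $\varphi(x)-x'\nabla\varphi(x)$ |
| subject to $x\ge0$ | subject to $\nabla\varphi(x)\ge0$ |

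The qualification does not remove the false values. In case (a) of the Interval Theorem the special points satisfy $\nabla\varphi>0$. They are interior to the dual feasible set, where the qualification holds trivially. The gradient $-(\nabla^2\varphi)x$ of the dual objective vanishes at them, and its values at them contain an interval.

The two theorems settle, on the Hölder scale, the smoothness required in terms of $n$ alone and in terms of $m$ alone. They do not settle it for each fixed pair with $2\le m<n$. Adding free variables to case (a) shows that the critical exponent is then at least $m+1$. The Null Set Theorem shows that it is at most $n+1$, and at most $4$ when $m=2$.
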